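# A SHORT PROOF OF THE TWO FUNCTION METAMINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two function metaminimax theorem of Lin and Yu is proved, with no additional hypothesis, by a single application of compactness to a counterexample of least cardinality.

## 1. Introduction

This note gives a short, self-contained proof of the metaminimax theorem of Lin and Yu [5, Theorem 1]. For functions $f\le g$, that theorem derives the inequality $\inf\sup f\le\sup\inf g$ from compactness and abstract connectedness conditions on level sets.

Many minimax theorems are proved by showing that certain level sets have the finite intersection property; see Joó [2] and the survey [8]. Simons [6], [7] isolated the set-theoretic conditions behind such arguments, and Lin and Yu carried his result over to two functions. Other two function theorems based on connectedness are due to Cheng–Lin [1] and Kindler [3].

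The proof in [5] has three stages, each with its own compactness argument. The first shows that the level sets at the critical level $\sup\inf g$ are nonempty. The second is an induction on finite sets, which passes to higher levels and back at every step. The third goes from finite sets to the whole space.

We instead choose a counterexample of least cardinality at the critical level, *without requiring it to be finite*. One application of compactness then supplies both a finite set and a higher level, and the hypotheses give a contradiction at once. This one argument replaces all three stages. Minimal counterexamples are an old device, and minimal finite sets already occur in Sion [9]. Our closing step, which combines joining with pseudoconnectedness, is that of Simons and of Lin and Yu. The simplification lies in how that step is reached.

Throughout, $X$ and $Y$ are nonempty topological spaces, $f,g:X\times Y\to\mathbb R$, and $g_*=\sup_X\inf_Y g(x,y)$. For any $S\subset X$, finite or not, put

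$$L_f^\beta(S)=\{y\in Y: f(x,y)\le\beta \text{ for all } x\in S\}.$$

Thus $L_f^\beta(\emptyset)=Y$. We write $L_f^\beta(x)$ for $L_f^\beta(\{x\})$, and use the same notation for $g$.

DEFINITIONS. 1. [6] A set $H$ *joins* $H_0$ and $H_1$ if it meets both and lies in their union. A family of sets is *pseudoconnected* if any two members joined by a member have a common point.

2. [5] A finite set $W\subset X$ is *good* (for $(g_*,f)$) if $L_f^{g_*}(W\cup\{x\})\ne\emptyset$ for every $x\in X$.

## 2. Main results

The conditions are numbered as in [5].

THEOREM 1 (Lin–Yu). *Assume the following, where* (iii) *and* (iv) *are required for every real $\beta>g_*$ and every good set $W$:*

(i) *$f\le g$;*

(ii) *for some real $\beta_0>g_*$, all the sets $L_f^{\beta_0}(x)$, $x\in X$, are compact;*

(iii) *the sets $L_f^\beta(x)\cap L_f^\beta(W)$, $x\in X$, form a pseudoconnected family;*

(iv) *for all $a,b\in X$, some member of this family joins $L_f^\beta(a)$ and $L_g^\beta(b)$;*

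(v) *each function $f(x,\cdot)$ is lower semicontinuous.*

*Then $L_f^{g_*}(X)\neq\emptyset$. In particular,*

$$(*)\qquad \inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y).$$

PROOF. Suppose not, and choose $S\subset X$ of least cardinality, possibly infinite, with $L_f^{g_*}(S)=\emptyset$. Then $S\ne\emptyset$, and the sets

$$L_f^\beta(x)\qquad(x\in S,\ \beta>g_*)$$

have empty intersection. They are closed by (v) and include a compact set by (ii), so finitely many of them have empty intersection. Taking the lowest of their levels, we obtain $\beta>g_*$ and a finite $F\subset S$ with $L_f^\beta(F)=\emptyset$.

By (i), $\inf_Y f(x,\cdot)\le g_*<\beta$ for every $x$, so $F$ contains two distinct points $a,b$. The set $W=F\setminus\{a,b\}$ is good by the choice of $S$, since $|W\cup\{x\}|<|F|\le|S|$ for every $x\in X$.

Put $H(x)=L_f^\beta(x)\cap L_f^\beta(W)$. By (iv), some $H(x)$ joins $L_f^\beta(a)$ and $L_g^\beta(b)$. As $L_g^\beta(b)\subset L_f^\beta(b)$ and $H(x)\subset L_f^\beta(W)$, it also joins $H(a)$ and $H(b)$. Now (iii) gives $\emptyset\ne H(a)\cap H(b)=L_f^\beta(F)$, a contradiction. $\square$

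REMARK 1. In [5] it is further assumed that the sets in (ii) are nonempty, and that some $L_f^{g_*}(x_0)$ is nonempty and compact. The proof needs neither assumption. It also remains valid when (iv) is replaced by the following condition, which is implied by (i) and (iv):

(iv′) *for all $a,b\in X$, some member of the family in* (iii) *joins $L_f^\beta(a)$ and $L_f^\beta(b)$.*

COROLLARY 2. *Let $Y$ be compact. Assume* (i) *and* (v), *and assume* (iii) *and* (iv′) *for every real $\beta>g_*$ and every good set $W$. Then $(*)$ holds.*

PROOF. If $g_*=+\infty$, there is nothing to prove. Otherwise (v) gives (ii) for any real $\beta_0>g_*$, and Theorem 1 applies by Remark 1. $\square$

REMARK 2. For $f=g$, Theorem 1 is the theorem of Simons [7]; see [5, Corollary 3]. Conversely, for finite $g_*$ one can deduce Theorem 1 by applying that case to $h=\max\{f,g_*\}$, because $h_*=g_*$ and $L_h^\beta=L_f^\beta$ for $\beta\ge g_*$. That deduction only moves the work into the one function theorem, whereas the argument above proves both.

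## 3. An application of the main theorem

To illustrate (iv′), we recover [5, Theorem 6], from which Lin and Yu obtain their two function form of Komornik's theorem [4]. The hypotheses are verified by the usual connectedness argument; compare [5, Lemma 4]. The empty set counts as connected.

THEOREM 3. *Let $Y$ be compact and assume* (i) *and* (v) *of Theorem* 1. *Suppose that, for every real $\beta>g_*$,*

(a) *$L_f^\beta(A)$ is connected for every nonempty finite $A\subset X$;*

(b) *any $x_0,x_1\in X$ lie in a connected set $C\subset X$ such that $L_f^\beta(x)\subset L_f^\beta(x_0)\cup L_f^\beta(x_1)$ for all $x\in C$, and $G=\{(x,y)\in C\times Y:f(x,y)\le\beta\}$ is closed in $C\times Y$.*

*Then $(*)$ holds.*

PROOF. Fix $\beta>g_*$ and a good set $W$. The sets $H(x)=L_f^\beta(W\cup\{x\})$ are nonempty, closed and connected. A connected set cannot join two disjoint closed sets, so (iii) holds.

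Given $x_0,x_1$, take $C$ from (b) and put

$$C_i=\{x\in C:H(x)\cap L_f^\beta(x_i)\ne\emptyset\}\qquad(i=0,1).$$

Then $x_i\in C_i$ and $C_0\cup C_1=C$. Each $C_i$ is the projection to $C$ of the closed set $G\cap(C\times H(x_i))$, so it is closed in $C$ because $Y$ is compact. Since $C$ is connected, there is a point $x\in C_0\cap C_1$. For this point, $H(x)$ joins $L_f^\beta(x_0)$ and $L_f^\beta(x_1)$. Thus (iv′) holds, and Corollary 2 applies. $\square$

REMARK 3. Theorem 6 of [5] has the smaller set $L_g^\beta(x_1)$ in place of $L_f^\beta(x_1)$ in (b), and also requires the analogue of $G$ for $g$ to be closed. It is therefore contained in Theorem 3.
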